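# How Much Can Artificially Generated Data Help Adversarial Robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022b) split the excess risk of adversarial training with generated data into a label cost and a generator cost. Their theorem is asymptotic, treats the $\mathcal L_2$ attack, and needs a nearly unbiased or lightly weighted generator that is independent of the labeled sample. We prove a finite-sample decomposition that allows any attack norm, any generator bias and any dependence on the labeled sample. Its remainder is negligible whenever the dimension $d$ is small compared with the number $n_1$ of labels. For the $\mathcal L_2$ attack we then find the best performance of all estimators. With $n_2$ points from a generator of squared bias at most $B_0$, and $1\ll d\ll n_1$, the local minimax excess risk is asymptotic to
$$\frac{L}{n_1}+\frac{G}{n_1+n_{\rm eff}},\qquad n_{\rm eff}=\Big(\frac1{n_2}+\frac{B_0}{G}\Big)^{-1},$$
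with explicit $L$ and $G$. The usual pseudolabel estimator can miss this value by a constant factor under every weighting. We give an algorithm that attains it without knowing the quality of the generator.

## 1 Introduction

Adversarial training improves markedly when the labeled sample is enlarged by pseudolabeled points, either real (Carmon et al., 2019) or generated (Gowal et al., 2021). Xing, Song and Cheng (2022b), abbreviated XSC below, explain this for linear and logistic regression. Their Theorem 1 writes the leading estimation error as the sum of a term caused by the pseudolabels and a term caused by the generator.

That theorem leaves two questions open. It excludes generators trained on the labeled sample, which are the ones used by Gowal et al. (2021). It also restricts the generator bias and the attack norm, and does not quantify its remainder.

*Q1: Is there a finite-sample decomposition without these restrictions?*

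The theorem also concerns one estimator. It does not say whether another procedure could extract more from the same data.

*Q2: What is the smallest excess adversarial risk achievable with a generator of given quality?*

Throughout, $S_1$ is the labeled sample, of size $n_1$, with attribute law $\mathcal P_0$ on $\mathbb R^d$. The generated sample $S_2$ has size $n_2$ and law $\mathcal P_a$. The attack strength is $\epsilon$, and $\gamma=d/n_1$.

**Contributions** First, Theorem 1 answers Q1. With a clean estimate of accuracy $\sqrt\gamma$, the stochastic error is of order $\sqrt\gamma$ and our remainder is of order $\gamma^{3/4}$, up to logarithms. The theorem also corrects the Hessian in the formula of XSC (Remark 1).

Second, Theorem 2 shows that vanilla adversarial training has excess risk $(L+G+N)/n_1$. The three terms are a label cost, a cost of not knowing $\mathcal P_0$, and a cost of using labels inefficiently. The last can be removed with no new data.

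Third, Theorem 3 answers Q2 with the exact constant. It shows that $n_2$ generated points are worth $n_{\rm eff}$ real unlabeled points.

Finally, Theorem 4 attains this constant for all generator qualities at once, using two adversarial training runs and a line search.

## 2 Adversarial Training

Real data satisfy $X\sim\mathcal P_0$ and $Y=y(X,e,\theta_0)$, with noise $e$ independent of $X$. In linear regression, $y(x,e,\beta)=x^\top\beta+e$. In logistic regression, $e$ is uniform on $[0,1]$, and $y(x,e,\beta)$ is $1$ if $e\le\varsigma(x^\top\beta)$ and $-1$ otherwise, where $\varsigma(z)=1/(1+\exp(-z))$. As in XSC, the law of $e$ is known.

The attacker perturbs $x$ within radius $\epsilon$ in a norm whose dual is $\|\cdot\|_*$. The adversarial loss is then $l_\epsilon(x,y,\theta)=\ell(x,y,v(\theta))$, where $v(\theta)=(\theta,\epsilon\|\theta\|_*)$ and, for $v=(\theta,t)$,
$$\ell(x,y,v)=(|y-x^\top\theta|+t)^2\quad\text{or}\quad \ell(x,y,v)=\log\big(1+\exp(t-yx^\top\theta)\big).$$
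We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|a\|_A^2=a^\top Aa$. Fix a constant $b$ and put
$$\Theta=\{\theta:\|\theta\|\le b,\ \epsilon\|\theta\|_*\le b\},\qquad \mathcal K=\{(\theta,t):\|\theta\|\le b,\ \epsilon\|\theta\|_*\le t\le b\}.$$
Training is over $\Theta$, so minimizers always exist. Let $\theta_\epsilon$ minimize $R(\theta,\epsilon)=\mathbb E\,l_\epsilon(X,Y,\theta)$ over $\Theta$, and let $\mathcal E(\theta)=R(\theta,\epsilon)-R(\theta_\epsilon,\epsilon)$.

Let $\widehat\theta(0)$ be a clean estimate with $\|\widehat\theta(0)\|\le b$. Both $\widehat\theta(0)$ and $\mathcal P_a$ may depend on $S_1$. Given the $\sigma$-field $\mathcal F$ generated by these three objects, the points of $S_2$ are i.i.d. from $\mathcal P_a$. Each receives fresh noise $e$ and the pseudolabel $\widehat y=y(x,e,\widehat\theta(0))$.

Write $\mathbb P_1,\mathbb P_2$ for averages over $S_1,S_2$. For a fixed weight $0\le w\le\bar w:=n_2/(n_1+n_2)$, put $\mathbb P_w=(1-w)\mathbb P_1+w\mathbb P_2$ and $\mathcal P_w=(1-w)\mathcal P_0+w\mathcal P_a$. We study
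$$\widetilde\theta_w\in\operatorname*{argmin}_{\theta\in\Theta}\ (1-w)\,\mathbb P_1l_\epsilon(x,y,\theta)+w\,\mathbb P_2l_\epsilon(x,\widehat y,\theta)\qquad\text{(hard labels)},$$
$$\bar\theta_w\in\operatorname*{argmin}_{\theta\in\Theta}\ \mathbb P_w\,\mathbb E_e\,l_\epsilon\big(x,y(x,e,\widehat\theta(0)),\theta\big)\qquad\text{(soft labels)}.$$
Here $\widetilde\theta_0$ is vanilla adversarial training, and $\widetilde\theta_{\bar w}$ is the estimator in Theorem 1 of XSC. The soft estimator replaces every label, including the real ones, by the fitted conditional law.

## 3 Related Literature

Xing, Zhang and Cheng (2021) obtain minimax rates and a Bahadur representation for robust Gaussian regression, allowing real unlabeled data. Xing, Song and Cheng (2022a) obtain rates for classification. Neither paper identifies the minimax constant. Xing (2023) studies particular two-stage estimators in high-dimensional Gaussian regression.

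Outside adversarial training, Xu, Witten and Shojaie (2025) derive semiparametric efficiency bounds in fixed dimension when the unlabeled data follow $\mathcal P_0$. The case of fixed $d$ and $B_0=0$ in Theorem 3 is the minimax counterpart of their bound, and we do not claim that constant as new. Jain, Montanari and Sasoglu (2024) compute the risk of weighted training with independent surrogate data and tune the weight by validation. The harmonic form of $n_{\rm eff}$ appears in their Gaussian mean example; see also Green and Strawderman (1991). Chakraborty and Maity (2026) give minimax rates under bounded source bias. Theorem 3 adds the exact constant over all estimators, with an unknown attribute law, a biased generator, a possibly nonsmooth loss and $d=o(n_1)$.

Several ideas we use are established. Imputing responses that were in fact observed is studied by Müller, Schick and Wefelmeyer (2006). Soft labels are used in robust distillation (Goldblum et al., 2020), and interpolation of trained models by Wortsman et al. (2022). Lemma 2 follows the usual route to Bahadur representations in growing dimension (He and Shao, 2000). Our lower bound combines a prior in the style of Pinsker (1980) with the van Trees method (Gill and Levit, 1995).

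## 4 Main Result

### 4.1 A General Finite-Sample Decomposition

Let $\mathfrak P_K$ be the set of laws with $\mathbb E XX^\top\succeq I/K$ and $\mathbb E\exp((a^\top X)^2/K^2)\le2$ for all unit vectors $a$.

**Assumption 1.**

- **C1.** $\mathcal P_0\in\mathfrak P_K$, $\mathcal P_a\in\mathfrak P_K$ almost surely, $\|\theta_0\|\le b/2$, and $\gamma\le1/3$. In regression, $e$ has mean zero, finite variance $\sigma^2$ and a positive Lipschitz density.
- **C2.** The attack is $\mathcal L_2$, $\epsilon\le K$, and $\max(1,\epsilon)\|\theta_\epsilon\|\le b/2$. If $\epsilon>0$, then $\|\theta_\epsilon\|\ge1/K$.
- **C3.** In regression, $e$ is Gaussian. The estimate $\widehat\theta(0)$ maximizes the likelihood of $S_1$ over $\|\theta\|\le b$.

The conditions on the noise density, on $\mathbb EXX^\top$ and on $\|\theta_\epsilon\|$ are not listed in XSC. They ensure that the Hessians used there and here exist and are invertible. We drop their Assumption A2, which limits the generator bias. Constants $c,C$, including those implicit in $O(\cdot)$, depend only on $K$, $b$ and the noise law.

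Define the score $s(v,\beta)=\nabla_v\ell(x,y(x,e,\beta),v)$ for hard labels, and as its expectation over $e$ for soft labels. At a kink, any subgradient may be used. Both scores have the same mean $g_P(v,\beta)$ under an attribute law $P$.

Let $\mathcal R_w(v)=\mathbb E_{\mathcal P_w}\ell(X,y(X,e,\theta_0),v)$, and let $v_w$ be its minimizer on $\mathcal K$. Set $J(v)=w\,\partial_\beta g_{\mathcal P_a}(v,\theta_0)$ for hard labels and $J(v)=\partial_\beta g_{\mathcal P_w}(v,\theta_0)$ for soft labels. Finally, put
$$\zeta(v)=\mathbb P_ws(v,\theta_0)-g_{\mathcal P_w}(v,\theta_0),\qquad \xi(v)=J(v)(\widehat\theta(0)-\theta_0)+\zeta(v),$$
$$D(v)=\sqrt\gamma+\|\widehat\theta(0)-\theta_0\|+\|\zeta(v)\|,\qquad \operatorname{rem}(D)=D\Big(\gamma^{1/4}\sqrt{\log(1/\gamma)}+\min(D,1)\Big).$$

**Theorem 1.** *Assume C1, and let $\check\theta$ be either $\widetilde\theta_w$ or $\bar\theta_w$. With probability at least $1-\gamma^3$, the following hold.*

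*(a) For any attack norm, let*
$$v^\sharp=\operatorname*{argmin}_{v\in\mathcal K}\ \mathcal R_w(v)+\xi(v_w)^\top v.$$
*With $D=D(v_w)$ and $\delta=\|\nabla\mathcal R_w(v_w)-\nabla\mathcal R_0(v_w)\|$,*
$$\|v(\check\theta)-v^\sharp\|\le C\operatorname{rem}(D),\qquad |R(\check\theta,\epsilon)-\mathcal R_0(v^\sharp)|\le C(D+\delta)\operatorname{rem}(D).$$

*(b) Assume also C2. Let $\psi=\nabla_\theta l_\epsilon(x,y(x,e,\theta_0),\theta_\epsilon)$ and $\bar\psi=\mathbb E_e\psi$. At $\theta_\epsilon$, let $T$ be the Jacobian of $v(\theta)$ and $\Sigma_{\epsilon,w}$ the Hessian of $\mathcal R_w(v(\theta))$. Write $\Sigma_\epsilon=\Sigma_{\epsilon,0}$, and define*
$$E_1=\Sigma_{\epsilon,w}^{-1}T^\top J(v(\theta_\epsilon))(\widehat\theta(0)-\theta_0),\qquad E_2=\Sigma_{\epsilon,w}^{-1}\mathbb P_w\psi,$$
*with $\bar\psi$ in place of $\psi$ for soft labels. With $D=D(v(\theta_\epsilon))+w\|\mathbb E_{\mathcal P_a}\bar\psi\|$,*
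$$\|\theta_\epsilon-\check\theta-E_1-E_2\|\le C\operatorname{rem}(D),\qquad \Big|\mathcal E(\check\theta)-\tfrac12\|E_1+E_2\|^2_{\Sigma_\epsilon}\Big|\le CD\operatorname{rem}(D).$$

In part (a), $\mathcal R_w$ carries the generator bias exactly, so the bias does not enter $D$. If $\|\widehat\theta(0)-\theta_0\|=O_p(\sqrt\gamma)$, Lemma 2 gives $D=O_p(\sqrt{\gamma\log(1/\gamma)})$. Then $\operatorname{rem}(D)=O_p(\gamma^{3/4}\log(1/\gamma))$ for every generator in $\mathfrak P_K$. Part (b) has the form of the theorem of XSC.

**Remark 1.** XSC use $\Sigma_\epsilon^{-1}$ where we use $\Sigma_{\epsilon,w}^{-1}$, and a small generator bias does not justify this substitution. Take $\epsilon=0$, square loss, $\mathcal P_0=N(0,I)$, $\mathcal P_a=N(0,2I)$ and $n_2/n_1\to\infty$. The bias is zero, and their formula gives the error $2(\widehat\theta(0)-\theta_0)$. The true leading error is $\widehat\theta(0)-\theta_0$. The two formulas agree when $\Sigma_{\epsilon,w}-\Sigma_\epsilon\to0$.

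### 4.2 Three Costs of Adversarial Training

For the rest of Section 4 and in Section 5, assume C1–C3 and $\gamma\to0$. Everything except $K$, $b$ and the noise law may vary with $n_1$.

Let $U$ be the likelihood score of $Y$ given $X$ at $\theta_0$. Put $\mathcal I=\mathbb EUU^\top$ and $\widetilde\Sigma_\epsilon=\mathbb E\psi U^\top$. Then
$$\psi=\psi^L+\bar\psi+\psi^\perp,\qquad \psi^L=\widetilde\Sigma_\epsilon\mathcal I^{-1}U,$$
splits $\psi$ into three centered, uncorrelated parts. With $M=\Sigma_\epsilon^{-1}/2$, define
$$L=\mathbb E\|\psi^L\|_M^2,\quad G=\mathbb E\|\bar\psi\|_M^2,\quad N=\mathbb E\|\psi^\perp\|_M^2,\quad B=\|\mathbb E_{\mathcal P_a}\bar\psi\|_M^2 .$$
The quantity $B$ is the squared generator bias of XSC, in units of excess risk.

We compare laws only through low-dimensional projections. Let $\operatorname{dist}(P,Q)$ be the supremum of $|\mathbb E_Pf(AX)-\mathbb E_Qf(AX)|$ over 1-Lipschitz $f:\mathbb R^4\to[0,1]$ and $4\times d$ matrices $A$ whose rows have norm at most one. This is at most the total variation distance.

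**Theorem 2.** *Suppose $\operatorname{dist}(\mathcal P_a,\mathcal P_0)\to0$ in probability. Suppose the label noise in $S_1$ is independent of the pair formed by $\mathcal P_a$ and the attributes of $S_1$. Let $\Gamma_w=\mathbb E\|(1-w)\mathbb P_1\bar\psi+w\mathbb E_{\mathcal P_a}\bar\psi\|_M^2$ and $\kappa^2=\gamma+w^2(\mathbb EB^2)^{1/2}$. Then*
$$\mathbb E\mathcal E(\bar\theta_w)=\frac L{n_1}+\Gamma_w+\frac{w^2G}{n_2}+o(\kappa^2),$$
$$\mathbb E\mathcal E(\widetilde\theta_w)=\mathbb E\mathcal E(\bar\theta_w)+\frac{(1-w)^2N}{n_1}+\frac{w^2(L+N)}{n_2}+o(\kappa^2).$$
*If $\mathcal P_a$ is nonrandom, then $\Gamma_w=(1-w)^2G/n_1+w^2B$.*

The generator here may be fitted to the attributes of $S_1$ by any method. At $w=0$, vanilla training has risk $(L+G+N)/n_1$, and relabeling $S_1$ lowers it to $(L+G)/n_1$. A formula of this kind needs $\gamma\to0$: already for Gaussian least squares the risk is $\sigma^2d/(n_1-d-1)$.

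**Proposition 1.** *We have $c(d-1)\le L\le Cd$ and $G+N\le C\epsilon^2d$. In linear regression, $N\ge c\epsilon^2(d-1)$. In logistic regression, $N\le L/8+C\sqrt d$.*

**Example 1.** Consider regression with $X\sim N(0,\Sigma)$. Put $t=\epsilon\|\theta_\epsilon\|$, $\sigma_\epsilon^2=\sigma^2+\|\theta_\epsilon-\theta_0\|_\Sigma^2$, $\varrho=1-\sigma^2/\sigma_\epsilon^2$, $c_0=\sqrt{2/\pi}$ and $m_0=4\operatorname{tr}(M\Sigma)$. Up to $O(\sqrt d)$,
$$L=m_0(1-\varrho)(\sigma_\epsilon+c_0t)^2,\qquad G=m_0\big[\varrho(\sigma_\epsilon+c_0t)^2+c_0^2t^2(\arcsin\varrho-\varrho)\big],$$
$$N=m_0t^2\big[1-c_0^2(1+\arcsin\varrho-\varrho)\big].$$
For fixed $\epsilon>0$ and $d\to\infty$, all three are of order $d$.

### 4.3 The Exact Value of a Generator

Fix a reference model $(\theta_*,\mathcal P_*)$ that satisfies Assumption 1 with $K/2$ in place of $K$ and $b/4$ in place of $b/2$. Let $\tau\to0$ with $\tau^2/\gamma\to\infty$. For $B_0\in[0,\infty]$, let $\mathcal C(B_0)$ be the set of nonrandom triples $(\theta_0,\mathcal P_0,\mathcal P_a)$ with $\mathcal P_0,\mathcal P_a\in\mathfrak P_K$ and
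$$\max\{\|\theta_0-\theta_*\|,\ \operatorname{dist}(\mathcal P_0,\mathcal P_*),\ \operatorname{dist}(\mathcal P_a,\mathcal P_*)\}\le\tau,\qquad B\le B_0 .$$
Evaluate $L$ and $G$ at the reference model. Let $n_{\rm eff}=(1/n_2+B_0/G)^{-1}$, with $n_{\rm eff}=0$ if $n_2=0$ or $G=0$.

**Theorem 3.** *Suppose $d\to\infty$ and $d/n_1\to0$. For arbitrary sequences $n_2$ and $B_0$,*
$$\inf_{\widehat\theta}\ \sup_{\mathcal C(B_0)}\mathbb E\mathcal E(\widehat\theta)=\frac L{n_1}+\frac G{n_1+n_{\rm eff}}+o\Big(\frac d{n_1}\Big).\tag{1}$$
*The infimum is over all, possibly randomized, $\mathbb R^d$-valued functions of $S_1$ and the attributes in $S_2$. The value is attained by $\bar\theta_{w^*}$ with $w^*=n_{\rm eff}/(n_1+n_{\rm eff})$. If $B_0=0$ or $n_2=0$, the condition $d\to\infty$ is not needed.*

Since $L\ge c(d-1)$, the remainder in (1) is of lower order for $d\ge2$. We note four consequences.

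**Generator quality.** Even unlimited generated data are worth at most $G/B_0$ real unlabeled points. A first-order gain from them requires $B_0=O(d/n_1)$.

**Attack strength.** No method improves on vanilla training by a fraction larger than $(G+N)/(L+G+N)=O(\epsilon^2)$, up to $o(1)$. In regression, the order $\epsilon^2$ is achieved.

**Hard labels.** At every weight, the two extra terms in Theorem 2 sum to at least $N/(n_1+n_2)$. In regression with fixed $\epsilon>0$ and $n_2=O(n_1)$, the estimator of XSC therefore misses (1) by a constant factor.

**Generators trained on $S_1$ alone.** The whole procedure is then a randomized function of $S_1$, so (1) applies with $n_2=0$. It can remove $N$, but it can reduce $G$ only through prior restrictions on $\mathcal P_0$. In logistic regression with $d\to\infty$, Proposition 1 limits the saving without such restrictions to one ninth of the vanilla excess risk.

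## 5 How to Choose $w$ without Knowing the Generator

The weight $w^*$ depends on $G$ and $B_0$. To first order $\bar\theta_w$ is affine in $w$, so we can search over weights without retraining.

**Algorithm 1.**

1. Hold out $m=\lceil n_1/\sqrt d\rceil$ points of $S_1$. Do not use them for the clean estimate or the generator.
2. From the remaining labeled points and $S_2$, compute $\bar\theta_0$ and $\bar\theta_{\bar w}$.
3. Output the point $\theta^{\rm ad}$ of the segment $[\bar\theta_0,\bar\theta_{\bar w}]$ with the smallest adversarial loss on the held-out points.

**Theorem 4.** *Suppose $d\to\infty$ and $d/n_1\to0$.*

*(a) For any generator, even one outside $\mathfrak P_K$,*
$$\mathbb E\mathcal E(\theta^{\rm ad})\le\mathbb E\min_{\theta\in[\bar\theta_0,\bar\theta_{\bar w}]}\mathcal E(\theta)+\frac{C\sqrt d}{n_1}\le\frac{L+G}{n_1}+o\Big(\frac d{n_1}\Big).$$

*(b) For every reference model and all sequences $n_2$ and $B_0$, the estimator $\theta^{\rm ad}$ attains (1).*

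Theorems 2–4, Proposition 1 and Example 1 are proved in the appendix.

## 6 Proof of Theorem 1

Let $\mathcal B=\{\beta:\|\beta\|\le b\}$, $\mathcal V=\mathcal B\times[0,b]$ and $u=\gamma\log(1/\gamma)$. Note that $\mathcal K\subset\mathcal V$ and $\mathcal P_w\in\mathfrak P_K$.

**Lemma 1.** *For $P\in\mathfrak P_K$, the map $g_P$ and its Jacobian are bounded by $C$ and are $C$-Lipschitz on $\mathcal V\times\mathcal B$. Moreover, $\partial_vg_P\succeq cI$.*

*Proof.* Write $\mathbb E_e\ell=\Psi(x^\top\theta,x^\top\beta,t)$. In regression,
$$\Psi=\sigma^2+z^2+2tA(z)+t^2,\qquad z=x^\top(\beta-\theta),\quad A(z)=\mathbb E|e+z|.$$
Here $|A'|<1$ and $A''(z)=2f(-z)$, where $f$ is the noise density. In logistic regression,
$$\Psi=\sum_{y=\pm1}\varsigma(yx^\top\beta)\log\big(1+\exp(t-yx^\top\theta)\big).$$
In both cases, the partial derivatives $\Psi_1$ and $\Psi_3$ have bounded Lipschitz gradients on $\mathbb R^2\times[0,b]$. We have $g_P=\mathbb E_P(\Psi_1X,\Psi_3)$. Testing against unit vectors and using the bounded third moments of projections of $X$ proves the first claim.

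Consider the second derivative of $\Psi$ in the $v$-direction $(a,a_0)$. In regression it is at least $2(1-|A'(z)|)((a^\top x)^2+a_0^2)$. In logistic regression it equals
$$\sum_{y=\pm1}\varsigma(yx^\top\beta)\,\varsigma'(t-yx^\top\theta)\,(a_0-ya^\top x)^2 .$$
Both are nonnegative, and both are at least $c_H((a^\top x)^2+a_0^2)$ on the event $\{|x^\top\theta|,|x^\top\beta|\le H\}$. For a large constant $H$, Cauchy–Schwarz shows that this event carries at least half of $\mathbb E[(a^\top X)^2+a_0^2]$. ∎

The risk $\mathcal R_w$ increases in $t$, so $\mathcal R_w(v(\theta))$ is also strongly convex on $\Theta$. Under C2 it has a bounded Lipschitz Hessian within a constant distance of $\theta_\epsilon$. Taylor's formula near $\theta_\epsilon$, and boundedness elsewhere, then give
$$\big|\mathcal E(\theta)-\tfrac12\|\theta-\theta_\epsilon\|^2_{\Sigma_\epsilon}\big|\le C\|\theta-\theta_\epsilon\|^3\qquad(\theta\in\Theta).\tag{2}$$

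**Lemma 2.** *Let $(x_i,e_i)_{i\le m}$ be i.i.d. with $x_i\sim P\in\mathfrak P_K$, and let $0\le\omega\le\min(1/m,1/n_1)$. Let $p=(v,\beta)$ range over $\mathcal V\times\mathcal B'$. Here $\mathcal B'=\mathcal B$ for the soft score, and $\mathcal B'$ is a fixed set of at most two points of $\mathcal B$ for the hard score. Put $Z(p)=\omega\sum_i(s_i(p)-g_P(p))$. With probability at least $1-\gamma^3/2$, for all $p,p'$ and all choices of subgradients,*
$$\|Z(p)-Z(p')\|\le C\big(\sqrt{u\|p-p'\|}+u\big).$$

*Proof.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent $W_i$ satisfy $\mathbb E|W_i|^k\le k!C^kh$ for all $k\ge2$, then with probability at least $1-2\exp(-z)$,
$$\omega\Big|\sum_{i\le m}(W_i-\mathbb EW_i)\Big|\le C'\omega\big(\sqrt{mhz}+z\big)\le C'\big(\sqrt{hz/n_1}+z/n_1\big).\tag{3}$$

For a unit vector $\mathbf a=(a,a_0)$, put $q=1+|a^\top x|$. Put $\Lambda=|x^\top(\theta-\theta')|+|x^\top(\beta-\beta')|+|t-t'|$. The hard regression score is $2(-x(r+t\operatorname{sgn}r),\,|r|+t)$, with residual $r=r(p)=e+x^\top(\beta-\theta)$ and $\operatorname{sgn}0\in[-1,1]$. The hard logistic score is $\varsigma(t-yx^\top\theta)(-yx,1)$. In every case,
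$$|\mathbf a^\top(s(p)-s(p'))|\le Cq(\Lambda+\iota),\tag{4}$$
where

- $\iota=0$ for soft labels;
- $\iota=1\{y(x,e,\beta)\ne y(x,e,\beta')\}$ for hard logistic labels;
- $\iota=1\{|r(p)|\le\Lambda\}$ for hard regression labels.

Since $\mathbb E[\iota\mid x]\le C\Lambda$, the left side of (4) has $k$th moment at most $k!C^k\|p-p'\|$.

Take a $\gamma^2$-net of the index set. In the hard case, take it to be the product of a net of $\mathcal V$ with $\mathcal B'$. Take also a $1/4$-net of the unit sphere. Both nets have log-cardinality at most $Cd\log(1/\gamma)$. Apply (3) with $z$ a large multiple of $d\log(1/\gamma)$, and a union bound. With the stated probability, the following hold.

1. The claimed bound holds for all pairs of net points.
2. $\|\omega\sum_ix_ix_i^\top\|\le C$.
3. In hard regression, $\omega\sum_iq_i1\{|r_i(p)|\le\gamma\}\le Cu$ for all $p$ and $\mathbf a$ in the nets. Indeed, the summands have $k$th moments at most $k!C^k\gamma$ for $k\ge1$.

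Now let $p'$ be arbitrary. Choose a net point $p$ within $\gamma^2$ of it, with the same $\beta$ in the hard case. Then $\iota=0$ except in hard regression, where $\iota\le1\{|r(p)|\le\gamma\}+\Lambda/\gamma$. Item 2 and Cauchy–Schwarz give $\omega\sum_iq_i\Lambda_i\le C\gamma^2$. By (4), item 3 and Lemma 1, $\|Z(p')-Z(p)\|\le Cu$. Together with item 1, this proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $S_1$ with $\omega=(1-w)/n_1$. Apply it to $S_2$, conditionally on $\mathcal F$, with $\omega=w/n_2\le1/n_1$. For hard labels, take $\mathcal B'=\{\theta_0\}$ and $\mathcal B'=\{\theta_0,\widehat\theta(0)\}$, respectively. Work on the intersection of the two events. The event for $S_1$ is uniform in $p$ and does not involve $\mathcal P_a$. This is why the generator may depend on $S_1$.

Let $v^\circ=v_w$ in part (a) and $v^\circ=v(\theta_\epsilon)$ in part (b). In both cases $\|v^\circ-v_w\|\le CD$. For (b), this follows from strong convexity, because the gradient of $\mathcal R_w(v(\theta))$ at $\theta_\epsilon$ is $w\mathbb E_{\mathcal P_a}\bar\psi$. Write
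$$\check v=v(\check\theta),\qquad \xi=\xi(v^\circ),\qquad \Delta=\|\check v-v^\circ\|+\|\widehat\theta(0)-\theta_0\|.$$
Then $\|\xi\|\le CD$ and $\Delta\le C$.

As a function of $v$, the training objective is convex and increasing in $t$. So $\check v$ minimizes it on $\mathcal K$, and some subgradient $\widehat g$ satisfies $\widehat g^\top(v-\check v)\ge0$ for all $v\in\mathcal K$. Lemmas 1 and 2 give
$$\widehat g=\nabla\mathcal R_w(\check v)+\xi+\rho,\qquad\|\rho\|\le C\big(\sqrt{u\Delta}+u+\Delta\|\widehat\theta(0)-\theta_0\|\big).$$
Therefore
$$\check v=\operatorname*{argmin}_{v\in\mathcal K}\ \mathcal R_w(v)+(\xi+\rho)^\top v.\tag{5}$$

By strong convexity, the minimizer in (5) is a $C$-Lipschitz function of the linear coefficient. Hence $\|\check v-v_w\|\le C(\|\xi\|+\|\rho\|)$, and so $\Delta\le C(D+\sqrt{u\Delta}+u)$. Since $u\le C\sqrt\gamma\le CD$, we obtain
$$\Delta\le C\min(D,1),\qquad\|\rho\|\le C\operatorname{rem}(D).$$

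*(a)* The Lipschitz property gives $\|\check v-v^\sharp\|\le C\|\rho\|$. Comparing objective values in the two problems that define $\check v$ and $v^\sharp$ gives
$$|\mathcal R_w(\check v)-\mathcal R_w(v^\sharp)|\le(\|\xi\|+\|\rho\|)\,\|\check v-v^\sharp\|\le CD\operatorname{rem}(D).$$
Both points lie within $CD$ of $v_w$. So the gradient of $\mathcal R_0-\mathcal R_w$ has norm at most $\delta+CD$ on the segment between them. This proves (a).

*(b)* If $D$ exceeds a small constant, the claims hold because $\check\theta-\theta_\epsilon$, $E_1$ and $E_2$ are all $O(D)$. Otherwise $\check\theta$ is interior to $\Theta$, and $v(\cdot)$ has a Lipschitz Jacobian between $\theta_\epsilon$ and $\check\theta$. By (5), $\check\theta$ is a stationary point of $\mathcal R_w(v(\theta))+(\xi+\rho)^\top v(\theta)$. Expanding at $\theta_\epsilon$,
$$0=w\mathbb E_{\mathcal P_a}\bar\psi+\Sigma_{\epsilon,w}(\check\theta-\theta_\epsilon)+T^\top\xi+O(D^2+\|\rho\|).$$
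The sum $w\mathbb E_{\mathcal P_a}\bar\psi+T^\top\zeta(v^\circ)$ equals $\mathbb P_w\psi$ for hard labels and $\mathbb P_w\bar\psi$ for soft labels. This gives the first claim, and (2) gives the second. ∎

## 7 Conclusion

The split into label cost and generator cost holds in finite samples, for all attack norms, and for generators trained on the labeled data. Under the $\mathcal L_2$ attack, soft relabeling with one scalar weight is asymptotically minimax, and the weight can be learned. The exact constants require a correctly specified label model, the $\mathcal L_2$ attack and $d=o(n_1)$. We have not determined them for other attack norms or for $d$ proportional to $n_1$.

## Appendix

### A Proof of Theorem 2

**Continuity.** Consider the mean of the adversarial gradient, its Jacobians in $\theta$ and $\beta$, the second-moment matrices of $\psi$ and $\bar\psi$, and $\mathcal I$. Tested against unit vectors $a,a'$, each has the form
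$$\mathbb EF(X^\top\theta,X^\top\beta,a^\top X,a'^\top X),$$
where $F$ and $\nabla F$ are bounded by a fixed polynomial. Multiply $F$ by a Lipschitz cutoff and use the sub-Gaussian tails. This shows that all these quantities are bounded and uniformly continuous with respect to dist, in operator norm and independently of $d$. They are also Lipschitz in $(\theta,\beta)$ near $(\theta_\epsilon,\theta_0)$.

Differentiating the conditional density of $Y$ gives $\widetilde\Sigma_\epsilon=T^\top\partial_\beta g_{\mathcal P_0}(v(\theta_\epsilon),\theta_0)$. Hence $\Sigma_{\epsilon,w}=\Sigma_\epsilon+o_p(1)$. Likewise, $T^\top J$ equals $w\widetilde\Sigma_\epsilon+o_p(1)$ for hard labels and $\widetilde\Sigma_\epsilon+o_p(1)$ for soft labels. These errors are bounded. Also $B$ is bounded and is $o_p(1)$, so $\kappa\to0$.

**Moments.** The scores satisfy $\mathbb E\|s\|^4\le Cd^2$, and the squared weights sum to at most $1/n_1$. Treating $S_2$ conditionally on $\mathcal F$ gives $\mathbb E\|\zeta(v(\theta_\epsilon))\|^4\le C\gamma^2$.

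The estimate $\widehat\theta(0)$ is the hard estimator with $\epsilon=w=0$. It uses no preliminary estimate, so Theorem 1(b) applies with $\theta_0$ in that role. The exceptional event has probability at most $\gamma^3$, and estimators are bounded. Thus
$$\|\widehat\theta(0)-\theta_0\|_{L^4}\le C\sqrt\gamma,\qquad\widehat\theta(0)-\theta_0=\mathcal I^{-1}\mathbb P_1U+o_{L^2}(\sqrt\gamma).$$
Here we used Hölder's inequality, which gives $\|\operatorname{rem}(D)\|_{L^2}=o(\|D\|_{L^4})$ whenever $\|D\|_{L^4}\to0$.

Now apply Theorem 1(b) to $\check\theta$, for which $\|D\|_{L^4}\le C\kappa$. The same argument gives
$$\|\check\theta-\theta_\epsilon\|_{L^4}\le C\kappa,\qquad\Sigma_\epsilon(\theta_\epsilon-\check\theta)=W+o_{L^2}(\kappa),\tag{6}$$
where $W$ is, for soft and hard labels respectively,
$$W^{\rm soft}_w=\mathbb P_1\psi^L+\big[(1-w)\mathbb P_1\bar\psi+w\mathbb E_{\mathcal P_a}\bar\psi\big]+w(\mathbb P_2\bar\psi-\mathbb E_{\mathcal P_a}\bar\psi),$$
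$$W^{\rm hard}_w=W^{\rm soft}_w+(1-w)\mathbb P_1\psi^\perp+w\mathbb P_2(\psi-\bar\psi).$$
By (2) and (6), $\mathbb E\mathcal E(\check\theta)=\mathbb E\|W\|_M^2+o(\kappa^2)$.

**Orthogonality.** The two terms involving $\mathbb P_2$ are centered and uncorrelated given $\mathcal F$. By continuity, they contribute $w^2G/n_2$ and $w^2(L+N)/n_2$, up to $o(w^2d/n_2)=o(\gamma)$. The terms $\mathbb P_1\psi^L$ and $\mathbb P_1\psi^\perp$ are uncorrelated with each other. They are centered given $\mathcal P_a$ and the attributes of $S_1$, so they are orthogonal to the bracket. Adding the second moments proves the theorem. ∎

### B Proofs of Proposition 1 and Example 1

The eigenvalues of $M$ and $\mathcal I$ lie in $[c,C]$, and $L\le\mathbb E\|\psi\|_M^2\le Cd$. Put $t=\epsilon\|\theta_\epsilon\|$.

**Lower bound on $L$.** Up to a matrix of rank one, $\widetilde\Sigma_\epsilon$ equals $\mathbb E\Psi_{12}XX^\top$. In regression, $\Psi_{12}\le-2$. In logistic regression, $\Psi_{12}=-\varsigma'(x^\top\theta_0)h(x)$, where
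$$h(x)=\varsigma(t-x^\top\theta_\epsilon)+\varsigma(t+x^\top\theta_\epsilon)\in[1,2].$$
So at least $d-1$ singular values of $\widetilde\Sigma_\epsilon$ exceed $c$, and $L\ge c(d-1)$.

**Upper bound on $G+N$.** By Lemma 1 and stationarity of $\theta_\epsilon$, the clean risk has gradient $O(\epsilon)$ at $\theta_\epsilon$. Hence $\|\theta_\epsilon-\theta_0\|\le C\epsilon$. Thus $\psi$ is within $C\epsilon\sqrt d$ in $L^2$ of the clean gradient at $\theta_0$, which is a multiple of $U$. The bound follows because $G+N=\min_A\mathbb E\|\psi-AU\|^2_M$.

**Regression.** Let $\Pi$ project onto the orthogonal complement of $\theta_\epsilon$, and let $z=x^\top(\theta_0-\theta_\epsilon)$. Given $x$, the vector $\Pi\psi^\perp$ equals $-2t\,\Pi x\operatorname{sgn}(e+z)$ plus an affine function of $e$. For $|z|\le H$, the function $\operatorname{sgn}(e+z)$ has $L^2$ distance at least $c_H$ from the affine functions. With $H$ a large constant,
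$$N\ge ct^2\,\mathbb E\big[\|\Pi X\|^21\{|z|\le H\}\big]\ge c\epsilon^2(d-1).$$

**Logistic regression.** Direct calculation shows that $\psi-\bar\psi$ equals $-h(X)U$ plus a vector of norm at most $\epsilon$. Let $L',N'$ be the analogues of $L,N$ for $-h(X)U$, and let $A_k=\mathcal I^{-1/2}\mathbb E[h^kUU^\top]\mathcal I^{-1/2}$. We argue as in the Kantorovich inequality. From $(h-1)(2-h)\ge0$ and $(3A_1-4I)^2\succeq0$,
$$A_2\preceq3A_1-2I\preceq\tfrac98A_1^2.$$
Hence $L'+N'\le\frac98L'$. Orthogonal projections are contractions, so $\sqrt N\le\sqrt{N'}+C$ and $\sqrt{L'}\le\sqrt L+C$. This gives $N\le L/8+C\sqrt d$. ∎

**Example 1.** Up to a vector of bounded $L^2$ norm, $\psi=-2XF(r)$, where $F(r)=r+t\operatorname{sgn}r$ and $r=e+z\sim N(0,\sigma_\epsilon^2)$. The residual depends on $X$ through one Gaussian projection. Let $r'=e'+z$, with $e'$ an independent copy of $e$. Up to $O(\sqrt d)$,
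$$L+G+N=m_0\mathbb EF(r)^2,\qquad G=m_0\mathbb EF(r)F(r'),\qquad L=m_0\big(\mathbb E[eF(r)]\big)^2/\sigma^2.$$
The formulas follow from $\mathbb E[eF(r)]=\sigma^2(1+c_0t/\sigma_\epsilon)$ and $\mathbb E[\operatorname{sgn}r\operatorname{sgn}r']=c_0^2\arcsin\varrho$. Stationarity of $\theta_\epsilon$ gives
$$(1+c_0t/\sigma_\epsilon)\,\|\Sigma(\theta_0-\theta_\epsilon)\|=\epsilon(c_0\sigma_\epsilon+t),$$
so $\varrho\ge c\epsilon^2$ and $G$ has order $d$. ∎

### C Proof of Theorem 3

**Upper bound.** Take any sequence of triples in $\mathcal C(B_0)$. By the continuity in Appendix A and strong convexity, $\theta_\epsilon$ is within $o(1)$ of its reference value. So C2 holds for large $n_1$, and $L,G$ are within $o(d)$ of their reference values. Since $w^{*2}B\le C\gamma$, Theorem 2 gives
$$\mathbb E\mathcal E(\bar\theta_{w^*})\le\frac L{n_1}+\frac{(1-w^*)^2G}{n_1}+w^{*2}\Big(B_0+\frac G{n_2}\Big)+o(\gamma),$$
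where the third term is omitted if $w^*=0$. This is the right side of (1).

**Lower bound.** Fix $\nu\in(0,1)$. In Steps 1–4, constants and $o(\cdot)$ terms may depend on $\nu$. The quantities $\bar\psi,\Sigma_\epsilon,\widetilde\Sigma_\epsilon,\mathcal I,M$ refer to the reference model.

*Step 1: a submodel.* Let $\Omega$ be the matrix $\mathbb E_*\bar\psi\bar\psi^\top$ with its eigenvalues below $\nu$ replaced by zero. Put $G_\nu=\operatorname{tr}(M\Omega)$ and $\phi=(\Omega^+)^{1/2}\bar\psi$, where $\Omega^+$ is the pseudoinverse. Then
$$\mathbb E_*\phi=0,\qquad\mathbb E_*\phi\phi^\top\preceq I,\qquad\mathbb E_*\bar\psi\phi^\top=\Omega^{1/2}.$$
Unit projections of $\phi$ have bounded moments of every fixed order.

Let $Q_\alpha$ have density $q_\alpha\propto1+\tanh(\alpha^\top\phi)$ with respect to $\mathcal P_*$. The normalizer is $1+O(\|\alpha\|^2)$, and $\nabla_\alpha q_\alpha=\phi$ at $\alpha=0$. For small $\|\alpha\|$, we have $q_\alpha\le3$. The first and second derivatives in unit directions $a,a'$ are bounded by $C(1+|a^\top\phi|)(1+|a'^\top\phi|)$. Three facts follow.

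- $\operatorname{dist}(Q_\alpha,\mathcal P_*)=O(\|\alpha\|)$.
- $Q_\alpha\in\mathfrak P_K$. The second moments change by $O(\|\alpha\|)$, and Jensen's inequality bounds the exponential moment by $1+3(2^{1/4}-1)<2$.
- The score in $\alpha$ is the centered version of $\phi\,(1-\tanh(\alpha^\top\phi))$. So the Fisher information is at most $(1+O(\|\alpha\|))I$.

Consider the triples
$$\theta_0=\theta_*+h,\qquad\mathcal P_0=Q_\alpha,\qquad\mathcal P_a=Q_{\alpha-k},\qquad\|h\|,\|\alpha\|,\|k\|\le\tau_1:=c_\nu\tau.$$
For small $c_\nu$, they meet all conditions of $\mathcal C(B_0)$ except possibly the bias bound.

Write $\mu(h,\alpha)$ for their robust optimum, which does not depend on $k$. By Lemma 1 and the bounds on $q_\alpha$, the stationarity equation for $\mu$ has a Lipschitz Jacobian in $(\theta,h,\alpha)$. Strong convexity and the implicit function theorem give, uniformly and in operator norm,
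$$\|\mu-\mu(0,0)\|=O(\tau),\quad\partial_h\mu=-\Sigma_\epsilon^{-1}\widetilde\Sigma_\epsilon+o(1),\quad\partial_\alpha\mu=-\Sigma_\epsilon^{-1}\Omega^{1/2}+o(1).\tag{7}$$
The adversarial gradient at $\mu$ has mean zero under $Q_\alpha$. Its mean under $Q_{\alpha-k}$ is therefore $-\Omega^{1/2}k+o(\|k\|)$. For large $n_1$, this yields
$$B\le k^\top Ak,\qquad A:=\Omega^{1/2}M\Omega^{1/2}+\nu I.$$

*Step 2: a prior.* Give the coordinates of $h$ and $\alpha$ independent densities proportional to $\cos^2(\pi z\sqrt d/(2\tau_1))$ on $|z|\le\tau_1/\sqrt d$. Their information matrix is $(\pi^2d/\tau_1^2)I=o(n_1)I$.

If $B_0=0$ or $n_2=0$, set $k=0$. Otherwise put
$$B_1=\min(B_0,\nu\tau_1^2),\qquad j=(1+\nu)^2\operatorname{tr}A/B_1.$$
Let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on $[0,1/(1+\nu)]$ and $0$ on $[1,\infty)$. Give $k$ an independent density proportional to
$$\exp(-j\|k\|^2/2)\,\chi(k^\top Ak/B_1)^2 .$$
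On its support, $\|k\|\le\tau_1$ and $B\le B_0$. So the prior is supported in $\mathcal C(B_0)$.

Under $N(0,I/j)$, the variable $k^\top Ak/B_1$ has mean $(1+\nu)^{-2}$. Its variance is at most $2\|A\|/\operatorname{tr}A$, which tends to zero because $\operatorname{tr}A\ge\nu d$. Hence $\mathbb E\chi^2\to1$ under this Gaussian law. The prior information in a unit direction $a$ is the following ratio of Gaussian expectations:
$$\frac{\mathbb E\big(-j\,a^\top k\,\chi+4\chi'\,a^\top Ak/B_1\big)^2}{\mathbb E\chi^2}\le\frac{\big(\sqrt j+C\sqrt j/\operatorname{tr}A\big)^2}{\mathbb E\chi^2}=(1+o(1))j.$$
This prior for $k$ is the only place where $d\to\infty$ is used.

*Step 3: reduction to quadratic loss.* By (7), all targets $\mu$ lie in a $\Sigma_\epsilon$-ball of radius $r_0=O(\tau)$. Given an estimator $\widehat\theta$, let $\theta'$ be its projection onto this ball in the same norm. Then
$$\|\theta'-\mu\|_{\Sigma_\epsilon}\le\min(\|\widehat\theta-\mu\|_{\Sigma_\epsilon},2r_0).$$
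The excess risk is nondecreasing along rays from $\mu$. Within distance $2r_0$ of $\mu$, its Hessian is $\Sigma_\epsilon+o(1)$. Therefore
$$\mathcal E(\widehat\theta)\ge(1-o(1))\,\tfrac12\|\theta'-\mu\|^2_{\Sigma_\epsilon}.$$

*Step 4: the van Trees argument.* Let $Z_h,Z_\alpha,Z_k$ be the gradients in $h,\alpha,k$ of the log joint density of parameters and data. Put
$$\lambda=\frac{n_2}{n_2+j},\qquad Z=Z_\alpha+\lambda Z_k,\qquad n_*=n_1+\Big(\frac1{n_2}+\frac1j\Big)^{-1}.$$
If $k$ was set to zero, use $Z=Z_\alpha$ and $n_*=n_1+n_2$ instead.

The prior scores, the attribute scores of the two samples and the label scores are mutually uncorrelated. The score of $S_2$ enters $Z$ with coefficient $1-\lambda$, and $n_1+(1-\lambda)^2n_2+\lambda^2j=n_*$. Hence
$$\mathbb EZ_hZ_h^\top=n_1(\mathcal I+o(1)),\qquad\mathbb EZZ^\top\preceq(1+o(1))n_*I,\qquad\mathbb EZ_hZ^\top=0.$$
The prior is continuously differentiable with compact support, and $\theta'$ is bounded. Integration by parts in the parameters gives
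$$\mathbb E(\theta'-\mu)Z_h^\top=\mathbb E\,\partial_h\mu,\qquad\mathbb E(\theta'-\mu)Z^\top=\mathbb E\,\partial_\alpha\mu.$$
Let $V=-\Sigma_\epsilon^{-1}\big(\widetilde\Sigma_\epsilon\mathcal I^{-1}Z_h/n_1+\Omega^{1/2}Z/n_*\big)$. The last two displays and (7) yield
$$\mathbb E(\theta'-\mu)^\top\Sigma_\epsilon V=2\Big(\frac L{n_1}+\frac{G_\nu}{n_*}\Big)+o(\gamma),\qquad\tfrac12\mathbb E\|V\|_{\Sigma_\epsilon}^2\le\frac L{n_1}+\frac{G_\nu}{n_*}+o(\gamma).$$
Since $\frac12\|\theta'-\mu\|_{\Sigma_\epsilon}^2\ge(\theta'-\mu)^\top\Sigma_\epsilon V-\frac12\|V\|^2_{\Sigma_\epsilon}$, the Bayes risk is at least $L/n_1+G_\nu/n_*-o(\gamma)$.

*Step 5: letting $\nu\to0$.* In this step $C$ does not depend on $\nu$. We have $G-C\nu d\le G_\nu\le G$ and $\operatorname{tr}A=G_\nu+\nu d$.

If $G<\sqrt\nu\,d$, the second term of (1) is at most $\sqrt\nu\,\gamma$. Otherwise $G_\nu\ge(1-C\sqrt\nu)G$ and $j\le(1+C\sqrt\nu)G/B_0+o(n_1)$. The map $j\mapsto n_2j/(n_2+j)$ is increasing, concave, 1-Lipschitz and zero at zero. Hence
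$$n_*\le(1+C\sqrt\nu+o(1))(n_1+n_{\rm eff}),$$
and this also holds when $k$ was set to zero. In all cases, the minimax risk is at least
$$\frac L{n_1}+\frac G{n_1+n_{\rm eff}}-(C\sqrt\nu+o(1))\gamma.$$
Since $\nu$ is arbitrary, (1) follows. ∎

### D Proof of Theorem 4

*(a)* Condition on the two endpoints, which are independent of the held-out points. Parametrize the segment by arclength $z$, and let $f_z(x,y)$ be the right derivative of the loss along it. By convexity, $f_z$ is nondecreasing and right-continuous in $z$. So $\{f_z\}$ is pointwise measurable and has nested subgraphs, which makes it a VC-subgraph class of index at most two. The formulas for the scores give it an envelope $F$ with $\mathbb EF^2\le C$.

For such a class, the supremum $S$ of the absolute difference between an average of $m$ i.i.d. terms and its expectation satisfies $\mathbb ES^2\le C\,\mathbb EF^2/m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

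Let $\widehat z$ and $z^*$ be the held-out and population minimizers. Integrating the derivatives shows that their population risks differ by at most $S|\widehat z-z^*|$. By strong convexity, they differ by at least $c|\widehat z-z^*|^2$. The difference is therefore at most $S^2/c$, whose expectation is at most $C\sqrt d/n_1$. This proves the first inequality. The second follows from Theorem 2 at $w=0$, where no generator is involved, because $n_1-m\sim n_1$.

*(b)* Take any sequence of triples in $\mathcal C(B_0)$. If $n_2=0$, part (a) suffices. Otherwise define $w^*$ and $\bar w$ with $n_1-m$ in place of $n_1$. Put $\lambda=w^*/\bar w\in[0,1]$ and $\theta^\lambda=(1-\lambda)\bar\theta_0+\lambda\bar\theta_{\bar w}$.

The vector $W_w^{\rm soft}$ is affine in $w$, and $\lambda\bar w\sqrt B=w^*\sqrt B\le C\sqrt\gamma$. Applying (6) at both endpoints gives
$$\|\theta^\lambda-\theta_\epsilon\|_{L^4}\le C\sqrt\gamma,\qquad\Sigma_\epsilon(\theta_\epsilon-\theta^\lambda)=W^{\rm soft}_{w^*}+o_{L^2}(\sqrt\gamma).$$
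By (2), $\theta^\lambda$ has the same risk as $\bar\theta_{w^*}$ up to $o(\gamma)$. It lies on the segment, so part (a) and the upper bound in Appendix C complete the proof. ∎
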